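\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}

\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\hM{\widehat{M}}
\def\bS{\overline{\Sigma}}
\def\bH{\overline{H}}
\def\Mmax{M_{\rm max}}
\def\diag{{\rm diag}}
\def\Err{{\rm Err}}
\def\optspace{{\sc OptSpace}}

\begin{document}

\title{A Short Proof of the Phase Transition\\
in Regularized Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low rank matrix is observed on a random subset of its entries, in
noise much larger than the entries themselves. Keshavan and Montanari
gave a formula for the asymptotic error of a regularized spectral
estimator in this model. We give a short proof in which no singular
vector is computed. The error is determined by the value and the slope
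of one convex function, the sum of the leading squared singular values.
These singular values follow from a count of walks of fixed length. The
argument covers repeated, critical and subcritical components, and its
only input from random matrix theory is the classical limit of the norm
of pure noise. The published statement needs one correction and two
clarifications, and we show by examples that each is necessary.
\end{abstract}

\section{Introduction}

Consider an $m\times n$ data matrix which is the sum of a deterministic
rank $r$ signal and of noise,
\begin{equation}
N=M+W\, ,\qquad M=U\Sigma V^T\, .
\end{equation}
Here $U^TU=mI_r$, $V^TV=nI_r$, and $\Sigma$ is diagonal with entries
$\Sigma_1\ge\dots\ge\Sigma_r>0$. Only the entries indexed by a set
$E\subseteq[m]\times[n]$ are available. Writing $B^E$ for the matrix $B$
with all other entries set to zero, the task is to estimate $M$ from
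$N^E$.

Keshavan and Montanari \cite{KM} computed the error of a spectral
estimator when the noise is strong, and found a sharp threshold for its
success. Our purpose is to derive their result by elementary means.

We denote by $s_1(B)\ge s_2(B)\ge\cdots$ the singular values of $B$, and
by $[B]_r$ its singular value decomposition truncated to $r$ terms, with
ties broken arbitrarily. Also $\|B\|_2=s_1(B)$ and
$\<B,Z\>={\rm Tr}(BZ^T)$. In all limits $n\to\infty$ and
$m/n\to\alpha\in(0,\infty)$, while $r$, $\Sigma$ and the parameters
$\sigma>0$, $p\in(0,1]$ below stay fixed.

\subsection{Algorithm and main results}

The estimator is the spectral step of \optspace\ \cite{KMO,KM}. It
returns $\hM(\lambda)=XSY^T$, where $(X,Y,S)$ minimizes
\[
\frac12\|N^E-XSY^T\|_F^2+\frac{\lambda}{2}\|S\|_F^2
\]
subject to $X^TX=Y^TY=I_r$. As in \cite{KM}, we omit the preliminary
trimming step, which is inactive in this model for large $n$. The product
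$XSY^T$ ranges over all matrices of rank at most $r$, and has the same
Frobenius norm as $S$. Completing the square and using the Eckart--Young
theorem,
\begin{equation}
\hM(\lambda)=\frac{[N^E]_r}{1+\lambda}\qquad\text{for }\lambda>-1\, .
\label{eq:Estimator}
\end{equation}
We set $\hM(\infty)=0$ and
$\Err(\lambda)=\|\hM(\lambda)-M\|_F^2/\|M\|_F^2$.

With $\bS_k^2=\max(\Sigma_k^2,\sigma^2/p)$, define
\begin{align*}
L&=\sum_{k=1}^r\Sigma_k^2
 \Big(1-\frac{\sigma^4}{p^2\Sigma_k^4}\Big)_+\, ,\\
Q&=\sum_{k=1}^r\bS_k^2
 \Big(1+\frac{\sqrt{\alpha}\,\sigma^2}{p\bS_k^2}\Big)
 \Big(1+\frac{\sigma^2}{p\bS_k^2\sqrt{\alpha}}\Big)\, .
\end{align*}
An almost sure statement refers to a joint law for all $n$. We call the
model \emph{nested} under the usual convention, namely that the pairs
$(W_{ij}/(mn)^{1/4},\,{\bf 1}_{(i,j)\in E})$ form the upper left corner
of one infinite i.i.d.\ array.

\begin{thm}\label{thm:Main}
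Let $|M_{ij}|\le\Mmax$. Let the $W_{ij}$ be i.i.d.\ and centered, with
$\E W_{ij}^2=\sqrt{mn}\,\sigma^2$ and $\E W_{ij}^4\le Cn^2$. Let $E$
contain each pair with probability $p$, independently of the other pairs
and of $W$. In the nested model, almost surely,
\begin{equation}
\min_{-1<\lambda\le\infty}\Err(\lambda)\;\to\;
1-\frac{L^2}{\|\Sigma\|_F^2\,Q}\, ,\label{eq:Main}
\end{equation}
and, for every fixed $\lambda>-1$,
\begin{equation}
\Err(\lambda)\to 1-\frac{2cL-c^2Q}{\|\Sigma\|_F^2}\, ,\qquad
c=\frac{p}{1+\lambda}\, .\label{eq:Fixed}
\end{equation}
Without nesting, so that the noise law may vary with $n$ and the
dependence across $n$ is arbitrary, both limits hold almost surely on the
event
\[
\Omega_0=\Big\{\limsup_{n\to\infty}
\frac{\|W^E\|_2}{\sigma\sqrt{pmn}}\le\rho_*\Big\}\, ,
\]
where $\rho_*=\alpha^{1/4}+\alpha^{-1/4}$.
\end{thm}

The limit (\ref{eq:Main}) is smaller than one exactly when
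$\Sigma_1^2>\sigma^2/p$, and it is then achieved by $\lambda_*=pQ/L-1$.

This is Theorem I.1 of \cite{KM}, with one correction and two
clarifications.

$(a)$ The denominator is printed there with $\Sigma_k$ in place of
$\bS_k$. The two formulas agree if $\Sigma_r^2\ge\sigma^2/p$, which
includes the case whose proof is written out in \cite{KM}, and also if
$\Sigma_1^2\le\sigma^2/p$. Otherwise the printed formula is incorrect.
The corrected one matches the singular values stated in
\cite[Lemma III.2]{KM}.

$(b)$ The optimal $\lambda$ must be allowed to be negative. If
$\lambda_*>0$, restricting to $\lambda>0$ changes nothing.

$(c)$ The event $\Omega_0$ is taken to have probability one in the proof
of \cite[Lemma III.2]{KM}. This is true in the nested model, but does not
follow from the moment bounds alone.

Section \ref{sec:Examples} shows that none of these points can be
dispensed with. The proof of the theorem is in Section \ref{sec:Proof}.

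\subsection{Related work}

The argument of \cite{KM} solves the singular vector equations using the
Mar\v{c}enko--Pastur law and an eigenvector theorem of Bai, Miao and Pan
\cite{BMP}. It then tracks rotations within degenerate subspaces, and
shows that these subspaces are stable when entries are removed.

The standard route today is that of Benaych-Georges and Nadakuditi
\cite{BGN}, for randomly oriented signals. They locate the singular
values as zeros of a determinant, and obtain the vectors from the kernel
of the same matrix. Subcritical vectors need a further argument, given
there for $r=1$. This route was extended to missing entries in
\cite{Nad,DLS}, with distinct $\Sigma_k$ and more than four moments.
Shmalo \cite{Shm} handles repeated components by contour integration,
starting from a local law. All of these works compute overlaps of
singular vectors. The proof below has no such step, and it uses no
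limiting spectral distribution, local law or complex analysis.

Its ingredients have precedents. Obtaining an overlap by differentiating
an eigenvalue is the Hellmann--Feynman principle, and passing to the
limit by convexity is known as Griffiths' lemma. Bandeira, Cipolloni,
Schr\"oder and van Handel \cite[Theorem 2.9]{BCSH} use this device for
the top eigenvector of a spiked matrix. Tao \cite{Tao} locates outliers
of non-Hermitian matrices through a Neumann series and a fourth moment
bound on its coefficients. The tree count goes back to Wigner \cite{Wig},
the $2r\times2r$ reduction appears in \cite{BGN}, and outliers are
counted by inertia in \cite{Huang,Shm}. The decomposition
(\ref{eq:Split}) is from \cite{KM}.

We add two observations. First, if one differentiates the sum of the top
$r$ squared singular values, the result is exactly the cross term of the
error, so no spectral gap is needed. Second, the hypothesis
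$|M_{ij}|\le\Mmax$ reduces the fourth moment bound to the fact that a
connected graph with $e$ edges has at most $e+1$ vertices.

\section{Examples}
\label{sec:Examples}

The three examples below correspond to points $(a)$--$(c)$, and have
$m=n$. Nothing in this section is used in the proof.

\emph{A weak component.} Take $p=\sigma=1$ and $\Sigma=\diag(2,1/2)$. The
limit (\ref{eq:Main}) is $1-225/697$, whereas the formula printed in
\cite{KM} gives $1-225/850$. That formula even tends to $1$ as
$\Sigma_2\to0$, although the first component stays above the threshold.

\emph{A negative regularization parameter.} Take $r=1$, $\Sigma_1=4$,
$\sigma=1$ and $p=1/4$. Both formulas give $7/16$, which is achieved at
$\lambda_*=-7/12$. Over $\lambda\ge0$ the smallest value of
(\ref{eq:Fixed}) is $161/256$. The reason is that $\E N^E=pM$, so the
missing entries have already shrunk the signal.

\emph{One large noise entry.} Take $p=\sigma=1$ and all $M_{ij}=2$, so
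that both formulas again give $7/16$. Then $A=N/n=2uu^T+G$, where
$u=n^{-1/2}(1,\dots,1)^T$ and $G=W/n$. For $n>100$, let $G_{ij}$ have a
symmetric law, with $|G_{ij}|=10$ with probability $n^{-2}$, and
otherwise $|G_{ij}|$ equal to the constant that makes the variance $1/n$.
The moment hypotheses hold.

With probability tending to $1-\exp(-1)$, some $|G_{ij}|$ equals $10$,
and then $s_1(A)\ge8$. Since $\E\|G^Tu\|^2=1$, we also have
$\|A^Tu\|\le4$ with probability at least $3/4$. When both events occur,
the top left singular vector $x$ of $A$ satisfies
$|x^Tu|\le\|A^Tu\|/s_1(A)\le1/2$. The columns of $\hM(\lambda)$ are
multiples of $x$, so $\Err(\lambda)\ge3/4$ for every $\lambda$. This has
probability above $1/3$ for large $n$. Without the restriction to
$\Omega_0$, the conclusion thus fails even in probability.

Large entries are the only obstruction to $\Omega_0$. Suppose that almost
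surely $\max_{ij}|W_{ij}|\le\delta_nn$ for large $n$, where
$\delta_n\to0$ is deterministic. We may assume $\delta_n\ge n^{-1/4}$.
Truncating $W^E$ at this level and recentering changes its norm by
$O(\delta_n^{-3})=o(n)$, and its variances by a factor $1+o(1)$. Then
$\Omega_0$ has probability one by \cite[Theorem 5.9]{BS}. That theorem
implies that a matrix with i.i.d.\ centered entries, of variance
$1+o(1)$, bounded third absolute moment and size uniformly $o(\sqrt n)$,
has norm above $(1+\epsilon)(\sqrt m+\sqrt n)$ with summable probability.

\section{Proof of Theorem \ref{thm:Main}}
\label{sec:Proof}

Yin, Bai and Krishnaiah \cite{YBK} proved the following. The $m\times n$
corner of an infinite i.i.d.\ array with mean $0$, variance $1$ and
finite fourth moment has norm $(1+o(1))(\sqrt m+\sqrt n)$, almost surely.
Applied to $W^E/(\sigma\sqrt p\,(mn)^{1/4})$, this shows that $\Omega_0$
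has probability one in the nested model. It therefore suffices to prove
the last assertion of the theorem.

We proceed in three steps: $(i)$ reduce the error to singular values;
$(ii)$ find the singular values in the presence of noise; $(iii)$ check
that the sampling fluctuations of $M^E$ do not move them.

Divide the identity $N^E=pM+W^E+(M^E-pM)$ by $\sigma\sqrt{pmn}$, and
write the result, term by term, as
\begin{equation}
A=P+G+D\, .\label{eq:Split}
\end{equation}
The nonzero singular values of $P$ are
$\theta_k=\sqrt p\,\Sigma_k/\sigma$. By Eq.~(\ref{eq:Estimator}), with
$c=p/(1+\lambda)$,
\begin{equation}
\Err(\lambda)=1-\frac{2c\<[A]_r,P\>-c^2\|[A]_r\|_F^2}{\|P\|_F^2}\, .
\label{eq:Quadratic}
\end{equation}
Step $(i)$ obtains both unknown coefficients from the function
$\Phi(B)=\sum_{k=1}^rs_k(B)^2$.

\begin{propo}\label{propo:Slope}
Let $A$, $P$ be sequences of matrices such that $\Phi(A+tP)\to\phi(t)$
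for all $|t|<1$, where $\phi$ is differentiable at $0$. Then
\[
\|[A]_r\|_F^2\to\phi(0)\, ,\qquad 2\<[A]_r,P\>\to\phi'(0)\, .
\]
\end{propo}
\begin{IEEEproof}
The first limit holds because $\|[A]_r\|_F^2=\Phi(A)$. By the
Eckart--Young theorem,
\[
\Phi(B)=\max_{{\rm rank}(Z)\le r}\big\{2\<Z,B\>-\|Z\|_F^2\big\}\, ,
\]
and $Z=[B]_r$ is a maximizer. Testing with $Z=[A]_r$ gives
$\Phi(A\pm tP)\ge\Phi(A)\pm2t\<[A]_r,P\>$. For $0<t<1$, all limit points
of $2\<[A]_r,P\>$ therefore lie between $(\phi(0)-\phi(-t))/t$ and
$(\phi(t)-\phi(0))/t$. Let $t\to0$.
\end{IEEEproof}

\subsection{The effect of noise}

The entries of $G$ are i.i.d.\ and centered, with variance $(mn)^{-1/2}$
and fourth moment $O(n^{-2})$. Let $K=\rho_*+1$, and set
\[
h_{ij}=G_{ij}{\bf 1}_{|G_{ij}|\le K}\, ,\qquad
H=\begin{pmatrix}0&h\\ h^T&0\end{pmatrix}\, .
\]
No entry of a matrix exceeds its norm, so on $\Omega_0$ we have $h=G$ for
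large $n$. Truncation changes the first two moments by at most
$\E G_{ij}^4$, and $\E|h_{ij}|^d\le K^{d-3}(\E G_{ij}^4)^{3/4}$ for
$d\ge3$. Hence, for fixed $d\ge1$,
\begin{equation}
\E h_{ij}^d=\begin{cases}(1+o(1))/\sqrt{mn}&\text{if }d=2\, ,\\
O(n^{-3/2})&\text{otherwise.}\end{cases}\label{eq:Moments}
\end{equation}

Define $a_0=b_0=1$, $a_1=b_1=0$ and, for $\ell\ge0$,
\begin{equation}
\sqrt{\alpha}\;a_{\ell+2}=\frac{b_{\ell+2}}{\sqrt{\alpha}}
=\sum_{j=0}^{\ell}a_jb_{\ell-j}\, .\label{eq:Recursion}
\end{equation}
These numbers are nonnegative, and vanish for odd indices. A
deterministic sequence of vectors is called \emph{flat} if its entries
are uniformly $O(n^{-1/2})$.

\begin{lemma}\label{lemma:Walks}
For flat $x,y\in\reals^{m+n}$ and fixed $\ell\ge0$, almost surely
\[
x^T\big(H^\ell-\diag(a_\ell I_m,b_\ell I_n)\big)y\to0\, .
\]
\end{lemma}
\begin{IEEEproof}
Assume $\ell\ge1$. An entry of $H^\ell$ is a sum of products
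$H_\gamma=H_{i_0i_1}\cdots H_{i_{\ell-1}i_\ell}$ over walks
$\gamma=(i_0,\dots,i_\ell)$ in the complete bipartite graph on the $m$
rows and $n$ columns. Two walks, or two quadruples of walks, have the
same \emph{shape} if they differ by a relabeling of the rows and of the
columns. The number of shapes is bounded in $n$.

First consider $\E(H^\ell)_{ii}$, which depends only on whether $i$ is a
row or a column. A shape with $v$ vertices and $e$ distinct edges
accounts for $O(n^{v-1})$ closed walks from $i$, and $v-1\le e$. By
Eq.~(\ref{eq:Moments}), its contribution tends to zero unless $v-1=e$ and
every edge is crossed exactly twice. The surviving shapes are the tours
of rooted plane trees with $\ell/2$ edges. In the limit, each non-root
vertex carries a factor $\lim m/\sqrt{mn}=\sqrt\alpha$ if it is a row,
and $1/\sqrt\alpha$ if it is a column. Deleting the first edge leaves one
tree rooted at a row and one rooted at a column, which is the recursion
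(\ref{eq:Recursion}). Thus $\E(H^\ell)_{ii}$ tends to $a_\ell$ for rows
and to $b_\ell$ for columns.

Since $\sum_i|x_iy_i|=O(1)$, it remains to show that
\[
T=\sum_\gamma x_{i_0}y_{i_\ell}\bH_\gamma\to0\, ,
\]
where $\bH_\gamma=H_\gamma-\E H_\gamma$ if $\gamma$ is closed, and
$\bH_\gamma=H_\gamma$ if it is open. By flatness,
\[
\E T^4\le O(n^{-4})\sum_{\gamma_1,\dots,\gamma_4}
\big|\E\{\bH_{\gamma_1}\cdots\bH_{\gamma_4}\}\big|\, .
\]
Fix the shape of the quadruple. The expectation factors over the
connected components of the union of the four walks. Consider a component
made of $w$ walks, with $e$ distinct edges. It has at most $e+1$
vertices, hence $O(n^{e+1})$ labelings. Its expectation is $O(n^{-e})$,
because after the centered factors are expanded, each edge supplies at
least one moment (\ref{eq:Moments}) to each term.

If $w=1$, the expectation is in fact $O(n^{-e-1/2})$. Indeed it is zero
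for a closed walk, and an open walk crosses some edge an odd number of
times. The component therefore contributes $O(n^{1/2})$ if $w=1$ and
$O(n)$ if $w\ge2$, which is $O(n^{w/2})$ in either case. The values of
$w$ add up to $4$, so $\E T^4=O(n^{-2})$. This is summable, and $T\to0$
almost surely.
\end{IEEEproof}

Define $\rho(\theta)=\rho_*$ for $0<\theta\le1$, and
\[
\rho(\theta)=\big(\theta^2+\theta^{-2}+\alpha^{1/2}+\alpha^{-1/2}
\big)^{1/2}\qquad\text{for }\theta\ge1\, .
\]
The definitions agree at $1$, and $\rho$ is strictly increasing on
$[1,\infty)$.

\begin{lemma}\label{lemma:Values}
Almost surely on $\Omega_0$, for all $t>0$ and $k\le r$,
\[
s_k(tP+G)\to\rho(t\theta_k)\, .
\]
\end{lemma}
\begin{IEEEproof}
Let $F=\diag(U/\sqrt m,V/\sqrt n)$, of size $(m+n)\times2r$. Its columns
are orthonormal. They are also flat: $U\Sigma=MV/n$ gives
$|U_{ik}|\le\Mmax/\Sigma_k$ by Cauchy--Schwarz, and likewise for $V$. Let
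$\Xi\in\reals^{m\times2r}$ also have flat orthonormal columns, say the
normalized indicators of disjoint sets of size $\lfloor m/(2r)\rfloor$.
Fix a realization in $\Omega_0$ on which Lemma \ref{lemma:Walks} holds
for all $\ell$ and all pairs of these columns (those of $\Xi$ padded with
zeros). The rest of the argument is deterministic, and we take $n$ so
large that $h=G$.

\emph{The edge.} Let $s=\liminf s_{2r}(G)$, so that $s\le\rho_*$. Since
$\Xi^T(GG^T)^j\Xi\to a_{2j}I_{2r}$, the Courant--Fischer principle gives
$a_{2j}\le s^{2j}$. Also $b_\ell=\alpha a_\ell$ for $\ell\ge1$. Hence the
series
\[
f=\sum_{\ell\ge0}a_\ell z^{-\ell-1}\, ,\qquad
g=\sum_{\ell\ge0}b_\ell z^{-\ell-1}
\]
converge for all real $z>s$. With $q=fg>0$, Eq.~(\ref{eq:Recursion})
reads $zf=1+q/\sqrt\alpha$ and $zg=1+\sqrt\alpha\,q$. Multiplying these
and dividing by $q$,
\begin{equation}
z^2=q+q^{-1}+\alpha^{1/2}+\alpha^{-1/2}\, .\label{eq:Q}
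\end{equation}
The right side is at least $\rho_*^2$ for every $z>s$, so $s=\rho_*$. As
$P$ has rank $r$, Weyl's inequality gives $s_k(tP+G)\ge s_{2r}(G)$,
whence
\begin{equation}
\liminf s_k(tP+G)\ge\rho_*\, .\label{eq:Lower}
\end{equation}

\emph{Above the edge.} On $z>\rho_*$ the function $q$ is strictly
decreasing, while $q+q^{-1}$ is increasing by Eq.~(\ref{eq:Q}). This
forces $q<1$, and so $z=\rho(q^{-1/2})$. Consequently, for $\theta>0$,
\begin{equation}
\theta\sqrt q-1\ \text{ has the sign of }\ \rho(\theta)-z\, .
\label{eq:Sign}
\end{equation}

Fix $z>\rho_*$ different from all the $\rho(t\theta_k)$. Since
$\limsup\|H\|_2<z$, the matrix
$R=(zI-H)^{-1}=\sum_\ell z^{-\ell-1}H^\ell$ is positive definite for
large $n$. By Lemma \ref{lemma:Walks} and dominated convergence,
$F^TRF\to\diag(fI_r,gI_r)$.

The nonzero singular values of $tP+G$ are the positive eigenvalues of
$H+FJF^T$, where
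\[
J=\begin{pmatrix}0&t\Theta\\ t\Theta&0\end{pmatrix}\, ,\qquad
\Theta=\diag(\theta_1,\dots,\theta_r)\, .
\]
Now $H+FJF^T-zI$ is congruent to $R^{1/2}FJF^TR^{1/2}-I$. By Sylvester's
law of inertia, $tP+G$ has as many singular values above $z$ as
$R^{1/2}FJF^TR^{1/2}$ has eigenvalues above $1$. The nonzero eigenvalues
of the latter are those of the $2r\times2r$ matrix
\[
JF^TRF\to\begin{pmatrix}0&tg\Theta\\ tf\Theta&0\end{pmatrix}\, ,
\]
and this limit has eigenvalues $\pm t\theta_k\sqrt q$. By
Eq.~(\ref{eq:Sign}), for large $n$,
\[
\#\{k:s_k(tP+G)>z\}=\#\{k\le r:\rho(t\theta_k)>z\}\, .
\]
This holds for all but finitely many $z>\rho_*$. Together with
Eq.~(\ref{eq:Lower}), it proves the lemma.
\end{IEEEproof}

\subsection{The effect of missing entries}

Because only singular values are needed, a bound on the norm of $D$ is
enough for step $(iii)$.

\begin{lemma}\label{lemma:Missing}
Almost surely, $\|D\|_2\to0$.
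\end{lemma}
\begin{IEEEproof}
The entries of $D$ are independent, centered and uniformly $O(1/n)$.
Expand $\E\,{\rm Tr}\{(DD^T)^3\}$ over closed walks of length six. A walk
with nonzero mean crosses each of its edges at least twice, so it has at
most three edges and four vertices. Hence
$\E\|D\|_2^6=O(n^4\cdot n^{-6})$, which is summable.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Main}]
Adding $D$ moves each singular value by at most $\|D\|_2$. By Lemmas
\ref{lemma:Values} and \ref{lemma:Missing}, almost surely on $\Omega_0$
and for all $|t|<1$,
\[
\Phi(A+tP)\to\phi(t)=\sum_{k=1}^r\rho\big((1+t)\theta_k\big)^2\, .
\]
The function $\rho^2$ is differentiable on $(0,\infty)$, including at
$\theta=1$, where both one-sided derivatives vanish. It satisfies
$\theta\,(\rho^2)'(\theta)=2(\theta^2-\theta^{-2})_+$. Since
$\theta_k^2=p\Sigma_k^2/\sigma^2$, Proposition \ref{propo:Slope} yields
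\begin{align*}
\<[A]_r,P\>&\to\sum_{k=1}^r(\theta_k^2-\theta_k^{-2})_+
=\frac{p}{\sigma^2}\,L\, ,\\
\|[A]_r\|_F^2&\to\sum_{k=1}^r\rho(\theta_k)^2=\frac{p}{\sigma^2}\,Q\, .
\end{align*}
Also $\|P\|_F^2=(p/\sigma^2)\|\Sigma\|_F^2$. Substitution in
Eq.~(\ref{eq:Quadratic}) gives (\ref{eq:Fixed}). Finally, $c$ ranges over
$[0,\infty)$ as $\lambda$ ranges over $(-1,\infty]$, so
\[
\min_\lambda\Err(\lambda)
=1-\frac{\big(\<[A]_r,P\>_+\big)^2}{\|P\|_F^2\,\|[A]_r\|_F^2}\, ,
\]
and the same substitution gives (\ref{eq:Main}).
\end{IEEEproof}

\begin{thebibliography}{13}

\bibitem{KM}
R.~H. Keshavan and A.~Montanari, ``Regularization for matrix
completion,'' 2010, arXiv:1001.0279.

\bibitem{KMO}
R.~H. Keshavan, A.~Montanari, and S.~Oh, ``Matrix completion from a few
entries,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, 2010,
arXiv:0901.3150.

\bibitem{BMP}
Z.~D. Bai, B.~Q. Miao, and G.~M. Pan, ``On asymptotics of eigenvectors of
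large sample covariance matrix,'' \emph{Ann. Probab.}, vol.~35,
pp.~1532--1572, 2007.

\bibitem{BGN}
F.~Benaych-Georges and R.~R. Nadakuditi, ``The singular values and
vectors of low rank perturbations of large rectangular random matrices,''
\emph{J. Multivariate Anal.}, vol.~111, 2012, arXiv:1103.2221.

\bibitem{Nad}
R.~R. Nadakuditi, ``OptShrink: An algorithm for improved low-rank signal
matrix denoising by optimal, data-driven singular value shrinkage,''
\emph{IEEE Trans. Inform. Theory}, vol.~60, 2014, arXiv:1306.6042.

\bibitem{DLS}
E.~Dobriban, W.~Leeb, and A.~Singer, ``Optimal prediction in the linearly
transformed spiked model,'' \emph{Ann. Statist.}, vol.~48, 2020,
arXiv:1709.03393.

\bibitem{Shm}
Y.~Shmalo, ``Mesoscopic rectangular spikes under subspace local laws:
Outlier values and singular subspaces,'' 2026, arXiv:2608.19594.

\bibitem{BCSH}
A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder, and R.~van Handel, ``Matrix
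concentration inequalities and free probability II. Two-sided bounds and
applications,'' 2024, arXiv:2406.11453.

\bibitem{Tao}
T.~Tao, ``Outliers in the spectrum of iid matrices with bounded rank
perturbations,'' \emph{Probab. Theory Related Fields}, vol.~155, 2013,
arXiv:1012.4818.

\bibitem{Wig}
E.~P. Wigner, ``Characteristic vectors of bordered matrices with infinite
dimensions,'' \emph{Ann. of Math.}, vol.~62, pp.~548--564, 1955.

\bibitem{Huang}
J.~Huang, ``Mesoscopic perturbations of large random matrices,''
\emph{Random Matrices Theory Appl.}, vol.~7, 2018.

\bibitem{BS}
Z.~D. Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large
Dimensional Random Matrices}, 2nd~ed. Springer, 2010.

\bibitem{YBK}
Y.~Q. Yin, Z.~D. Bai, and P.~R. Krishnaiah, ``On the limit of the largest
eigenvalue of the large dimensional sample covariance matrix,''
\emph{Probab. Theory Related Fields}, vol.~78, pp.~509--521, 1988.

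\end{thebibliography}

\end{document}
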